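# OPTIMAL ACCURACY OF A PETROV-GALERKIN SCHEME WITH TIME-DEPENDENT COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Crank-Nicolson Petrov-Galerkin scheme with linear basis functions and cubic test functions has two free coefficients. We find the best order of accuracy, at the final step, when these coefficients may change from step to step and every step must be stable and coercive. The setting is constant-coefficient transport on a uniform grid on the line. For pure advection, an explicit periodic choice is exact at the end of each period if the Courant number $Cr$ is the reciprocal of an integer. For every other $Cr>0$ the best order is $4\lfloor 1/Cr\rfloor+2$, however many steps are used. For a Gaussian source that travels a bounded number of standard deviations, this order also gives the size of the smallest possible error. At a fixed finite mesh Peclet number, every order can be attained.

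**Key words.** Petrov-Galerkin method, optimal design, order barrier, moment problem

**AMS(MOS) subject classifications.** 65M12, 65M60, 65K10

**1. Introduction.** In this paper we ask how much accuracy can be gained by changing the coefficients $\alpha$ and $\beta$ of a Petrov-Galerkin transport scheme from one time step to the next. The question comes from § 2.1 of [4], where Gilmore, Kelley, Miller, and Williams use implicit filtering to tune such a scheme for a Gaussian source. They report two findings of Miller and Cornew [8]: cancelling the leading truncation terms does not minimize the error, and the best coefficients vary in time. In [4] and [8] this variation is modeled by a four-parameter rule involving the local solution. We instead make the pair $(\alpha,\beta)$ at each step a design variable, constant in space.

Every step remains a single tridiagonal solve. When all steps are stable and coercive, in the sense defined below, the answer depends on the Courant number $Cr$ and the mesh Peclet number $Pe$ as follows.

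- If $Pe=\infty$ and $1/Cr$ is an integer, the scheme can be made exact at every multiple of $1/Cr$ steps (Theorem 2.1).
- If $Pe=\infty$ and $1/Cr$ is not an integer, the highest order is $4\lfloor 1/Cr\rfloor+2$ (Theorem 2.4).
- If $Pe<\infty$, there is no highest order (Theorem 2.5).

For pure advection with $Cr=0.24$, for example, the best order is 18, while constant coefficients give 4. We also obtain high order uniformly for large $Pe$, provided that stability is required only of a full cycle of steps (Theorem 2.6).

The scheme with constant coefficients was analyzed by Westerink and Shea [11]. Iserles and Strang [5] determined the optimal accuracy of stationary two-level advection schemes. Their bounds depend on the stencil, so for a product of $n$ steps they grow with $n$. The barrier found here does not. Cycling among formulas has been used to raise the order of multistep methods [3] and to control oscillations in conservation laws [7]. Order has also been gained by varying a stencil periodically in space [2] and by reoptimizing it during the computation [6]. We know of no earlier determination of the optimal order for the problem above.

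We consider
$$
C_t=D_xC_{xx}-v_xC_x,\qquad x\in R, \tag{1.1}
$$
with constants $v_x>0$ and $D_x\ge0$. We set
$$
\nu=Cr=v_x\Delta t/\Delta x,\qquad K=1/\nu,\qquad Pe=v_x\Delta x/D_x,\qquad d=\nu/Pe,
$$
and measure length in units of $\Delta x$. The basis functions are the hat functions $\phi_j$. The test functions are $\phi_j+\alpha M_2(\cdot-j)+\beta M_3(\cdot-j)$, where
$$
M_2(x)=-3x(1-|x|),\qquad M_3(x)=\tfrac52|x|(1-|x|)(2|x|-1)
$$
on $[-1,1]$ and both vanish elsewhere. (The formula for $M_3$ printed in [4] has the opposite sign on $[0,1]$. We use the sign from [11], for which the test functions sum to one.)

Let $\delta_0C_j=(C_{j+1}-C_{j-1})/2$ and $\delta^2C_j=C_{j+1}-2C_j+C_{j-1}$. The mass and transport matrices are
$$
\mathcal M=I+\Big(\frac16+\frac{\beta}{24}\Big)\delta^2-\frac\alpha2\delta_0,\qquad
\mathcal A=\nu\delta_0-\Big(\frac{\nu\alpha}2+d\Big)\delta^2 . \tag{1.2}
$$
A *schedule* of length $n$ is a sequence $S=\{(\alpha_k,\beta_k)\}_{k=1}^n$ of real pairs. As in [11], time is advanced by the Crank-Nicolson rule.

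ALGORITHM 1.1. *Algorithm* `pgsched`$(C,S)$

- *for* $k=1,\dots,n$
  1. *Form $\mathcal M$ and $\mathcal A$ with $(\alpha,\beta)=(\alpha_k,\beta_k)$.*
  2. *Replace $C$ by $(\mathcal M+\mathcal A/2)^{-1}(\mathcal M-\mathcal A/2)C$.*

A step multiplies the mode $e^{ij\theta}$ by a factor $g(\theta)$, and we write $G=g_1\cdots g_n$. The exact factor for one step is $g_*(\theta)=e^{-i\nu\theta-d\theta^2}$. A schedule *has order* $r$ if $G-g_*^n=O(\theta^{r+1})$ as $\theta\to0$ with $Cr$ and $Pe$ fixed. Order thus refers to the end of the schedule.

A step is *stable* if $|g|\le1$. It is *coercive* if the symmetric part of $\mathcal M+\mathcal A/2$ is bounded below on $\ell^2(Z)$ by a positive multiple of the identity. Coercivity ensures that the finite sections of this matrix have uniformly bounded inverses. A step is *admissible* if it has both properties, and a schedule is admissible if all its steps are.

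It is convenient to use the variables
$$
\epsilon=\frac{2}{\nu Pe},\qquad a=\frac\alpha\nu+\epsilon,\qquad w=\frac{2-\beta}{6\nu^2},\qquad y=w-a\epsilon,\qquad \tau=\nu\tan\frac\theta2,\qquad \zeta=i\tau .
$$
For fixed $Cr$ and $Pe$, the map from $(\alpha,\beta)$ to $(a,y)$ is an affine bijection.

PROPOSITION 1.1. *The factor for one step is*
$$
g=\frac PQ=\frac{(1-a\zeta)(1+(\epsilon-1)\zeta)-y\zeta^2}{(1-a\zeta)(1+(\epsilon+1)\zeta)-y\zeta^2}. \tag{1.3}
$$
*The step is coercive if and only if $a+w>0$. It is admissible if and only if $a$ and $w$ are nonnegative and not both zero.*

*Proof.* Let $s=i\tan(\theta/2)$. The symbols of $\delta_0$ and $\delta^2$ are $2s/(1-s^2)$ and $4s^2/(1-s^2)$. After multiplication by $1-s^2$, the symbols of $\mathcal M$ and $\mathcal A/2$ become $1-(a-\epsilon)\zeta-w\zeta^2$ and $\zeta-a\zeta^2$. Their difference and sum are $P$ and $Q$.

The symbol of $\mathcal M+\mathcal A/2$ is therefore $Q\cos^2(\theta/2)$. Its real part is
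$$
\cos^2(\theta/2)+\nu^2(a+w)\sin^2(\theta/2),
$$
which gives the criterion for coercivity. Also
$$
|P|^2=(1+(w-a)\tau^2)^2+(a-\epsilon+1)^2\tau^2,\qquad |Q|^2-|P|^2=4\epsilon\tau^2+4aw\tau^4 . \tag{1.4}
$$
Hence stability is equivalent to $aw\ge0$. □

The admissible pairs are thus given by the simple bounds $\alpha\ge-2/Pe$ and $\beta\le2$, with the corner removed.

Near $\zeta=0$, (1.3) gives
$$
\log g=-2\,\mathrm{artanh}\frac{\zeta}{1+\epsilon\zeta-y\zeta^2/(1-a\zeta)}=-2\sum_{j\ge0}\mu_j\zeta^{j+1}, \tag{1.5}
$$
where the $\mu_j$ are real polynomials in $a$, $y$, and $\epsilon$. Similarly,
$$
\log g_*=-2\nu\,\mathrm{artanh}(K\zeta)+2\epsilon\nu^2\,\mathrm{artanh}^2(K\zeta)=-2\sum_{j\ge0}\mu_j^*\zeta^{j+1}.
$$
We have $\mu_0=\mu_0^*=1$ and $\mu_1=\mu_1^*=-\epsilon$. So every schedule has order 2, and a schedule has order $r$ if and only if
$$
\frac1n\sum_{k=1}^n\mu_j(a_k,y_k)=\mu_j^*,\qquad 2\le j\le r-1. \tag{1.6}
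$$

We now state the design problem. The source is $C_0(x)=e^{-x^2/(2\sigma^2)}$, where $\sigma\ge1$ is the dimensionless standard deviation called $\bar\sigma_x$ in [4]. Let $\mathrm{err}(S,\sigma)$ be the $\ell^2$ norm of the nodal error at the end of $S$, divided by $\|C_0\|_{L^2}$. The optimal value is
$$
\mathcal E(n,\sigma)=\inf\{\mathrm{err}(S,\sigma)\mid S\text{ is admissible and has length }n\}.
$$
The coefficients in this infimum may depend on $\sigma$ and may be arbitrarily large.

Whenever $|G|\le1$, Poisson summation and Parseval's identity give
$$
\mathrm{err}(S,\sigma)=\Big(\frac{\sigma}{\sqrt\pi}\int_{-\pi}^{\pi}|G-g_*^n|^2e^{-\sigma^2\theta^2}\,d\theta\Big)^{1/2}+O(e^{-\sigma^2}). \tag{1.7}
$$
The last term bounds the aliased part of the Gaussian. Its constant is absolute, since $|g_*|\le1$.

When schedules with $|G|\le1$ are concatenated, the errors $|G-g_*^n|$ at most add. Suppose that there are admissible schedules of order $r$ of every length $n\ge n_0$. Concatenating fixed ones of lengths $n_0,\dots,2n_0-1$ gives $|G-g_*^n|=O(n|\theta|^{r+1})$, and so
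$$
\mathcal E(n,\sigma)\le c\,n\sigma^{-r-1}\qquad\text{for } n\ge n_0,\ \sigma\ge1. \tag{1.8}
$$

To solve (1.6) we use a version of the averaging theorem of Seymour and Zaslavsky [9]. We include a proof because we will need to prescribe some of the points.

LEMMA 1.2. *Let $U\subset R^q$ be open and connected, let $F:U\to R^p$ be continuously differentiable, and let $z$ be interior to the convex hull of $F(U)$. Fix finitely many points of $U$. For every sufficiently large $n$ there are $x_1,\dots,x_n\in U$, including the fixed points, with $\sum_kF(x_k)=nz$.*

*Proof.* We may assume that $z=0$. The ranges of the derivatives $F'(x)$ together span $R^p$, since otherwise $F(U)$ would lie in a hyperplane. Hence the map $(x_1,\dots,x_p)\mapsto\sum F(x_k)$ has a surjective derivative somewhere, and its range contains a ball $B(v,\rho)$. It follows that every point of $B(jv,j\rho)$ is a sum of $jp$ values of $F$.

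Since $0$ is interior to the convex hull, there are finitely many $u_k\in U$ and positive $\lambda,\lambda_k$ with
$$
\lambda v/p+\sum\lambda_kF(u_k)=0,\qquad \lambda+\sum\lambda_k=1 .
$$
Let there be $l$ fixed points, and let $v_0$ be the sum of their values. For large $n$ choose nonnegative integers $j=\lambda n/p+O(1)$ and $n_k=\lambda_kn+O(1)$ with $l+jp+\sum n_k=n$. Then $-v_0-\sum n_kF(u_k)=jv+O(1)$. This point lies in $B(jv,j\rho)$ when $n$ is large. □

**2. Applications.** We apply this formulation first to pure advection and then to finite Peclet numbers.

**2.1. Pure Advection.** Throughout § 2.1, $Pe=\infty$. Thus $\epsilon=0$ and $y=w$.

**2.1.1. Exact Transport.** A zero and a pole of one step can be cancelled by the next step. When $K$ is an integer, these cancellations leave a pure shift.

THEOREM 2.1. *Let $Pe=\infty$ and $Cr=1/K$, where $K$ is a positive integer. The schedule*
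$$
(\alpha_1,\beta_1)=(1,2),\qquad (\alpha_k,\beta_k)=\Big(0,\ 2-\frac{6k(k-1)}{K^2}\Big),\quad 2\le k\le K, \tag{2.1}
$$
*is admissible and shifts every element of $\ell^2(Z)$ by exactly one cell. If it is repeated periodically, the error for the Gaussian source is at most $c\sigma^{-3}$ after any number of steps, where $c$ is an absolute constant.*

*Proof.* Admissibility follows from Proposition 1.1. Step $k$ has $y=k(k-1)$, and (1.3) factors as
$$
g_k=\frac{1-k\zeta}{1+k\zeta}\cdot\frac{1+(k-1)\zeta}{1-(k-1)\zeta}.
$$
For $k=1$ we have cancelled the common factor $1-a\zeta$. Hence
$$
g_1\cdots g_k=\frac{1-k\zeta}{1+k\zeta}=\exp\big(-2i\arctan(t\tan(\theta/2))\big),\qquad t=k/K .
$$
For $k=K$ this is $e^{-i\theta}$. For $0\le t\le1$ and $|\theta|<\pi$ it differs from $e^{-it\theta}$ by at most an absolute constant times $|\theta|^3$. Completed periods contribute no error, so (1.7) gives the last assertion. □

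**2.1.2. The Moment Problem.** For $a,y\ge0$ let
$$
\Gamma(a,y)=\Big\{x\ \Big|\ \Big|x-\frac y{x-a}\Big|\le1\Big\},
$$
with $\Gamma(a,0)=[-1,1]$.

If $y>0$, the map $x\mapsto x-y/(x-a)$ increases from $-\infty$ to $\infty$ on each side of $a$. So $\Gamma=[q_1,p_1]\cup[q_2,p_2]$, where the $p_j$ solve $(x-a)(x-1)=y$ and the $q_j$ solve $(x-a)(x+1)=y$. The length of $\Gamma$ is $(a+1)-(a-1)=2$, which is a case of Boole's identity [1]. Moreover $P=(1-p_1\zeta)(1-p_2\zeta)$ and $Q=(1-q_1\zeta)(1-q_2\zeta)$. Therefore
$$
\log g=-\int_{\Gamma(a,y)}\frac{\zeta\,dx}{1-x\zeta},\qquad \log g_*=-\frac1K\int_{-K}^K\frac{\zeta\,dx}{1-x\zeta}. \tag{2.2}
$$
These formulas also hold for $y=0$. In particular, $\mu_j=\frac12\int_\Gamma x^j\,dx$ and $\mu_j^*=\frac1{2K}\int_{-K}^Kx^j\,dx$.

The set $\Gamma(0,y)$ consists of two unit intervals centered at $\pm u$, where $u^2=y+1/4$. For an even polynomial $f$, define a polynomial $\tilde f$ by
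$$
\tilde f(u^2-1/4)=\int_{u-1/2}^{u+1/2}f(x)\,dx .
$$
If $f$ has degree $2j$, then $\tilde f$ has degree $j$ and the same leading coefficient. So $f\mapsto\tilde f$ is a linear bijection onto the polynomials in $y$, and we may define a linear functional $\Lambda$ by
$$
\Lambda\tilde f=\frac1{2K}\int_{-K}^Kf(x)\,dx .
$$
By (1.6), a schedule with all $a_k=0$ and $y_k>0$ has order $2l+2$ if and only if
$$
\frac1n\sum_{k=1}^ny_k^j=\Lambda(y^j),\qquad 1\le j\le l. \tag{2.3}
$$

When $2K$ is an integer, $\Lambda$ is the even part of the moment functional of the discrete Chebyshev polynomials [10, § 2.8]. The determinant formulas in the next proof continue classical ones to real $K$. We derive them directly.

LEMMA 2.2. *Let $m$ be an integer with $0\le m<K$. Then $\Lambda R>0$ for every nonzero polynomial $R$ of degree at most $2m$ that is nonnegative on $[0,\infty)$. If also $K<m+1$, there is a real polynomial $B$ of degree at most $m$ with $\Lambda(yB^2)<0$.*

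*Proof.* Let $H_l$ and $H_l'$ be the determinants of the matrices $(\Lambda(y^{j+k}))$ and $(\Lambda(y^{j+k+1}))$, where $0\le j,k\le l$.

The moment $\Lambda(y^j)$ is a polynomial in $K^2$ of degree $j$, with leading coefficient $1/(2j+1)$. Hence $H_l$ and $H_l'$ are polynomials in $K^2$ of degrees $l(l+1)$ and $(l+1)^2$. Their leading coefficients are positive, being the Gram determinants of $\{x^{2j}\}$ and $\{x^{2j+1}\}$ in $L^2(0,1)$.

If $2K$ is an integer, we can cut $[-K,K]$ into unit intervals. This shows that for $K=j$ and for $K=j-1/2$, the functional $\Lambda$ is a combination of evaluations at $j$ points. Both matrices then have rank at most $j$. For $K=j$ one of the points is $y=0$, so the second matrix has rank at most $j-1$.

The determinant of a polynomial matrix vanishes at a point to at least the order of the nullity there. The zeros just found account for the full degrees, so there are $c_l,c_l'>0$ with
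$$
H_l=c_l\prod_{j=1}^l\big[(K^2-j^2)(K^2-(j-\tfrac12)^2)\big]^{l+1-j},\qquad
H_l'=c_l'\,H_l\prod_{j=1}^{l+1}(K^2-j^2).
$$

For $K>m$, the numbers $H_0,\dots,H_m$ and $H_0',\dots,H_{m-1}'$ are positive. Thus $\Lambda(A^2)>0$ and $\Lambda(yB^2)>0$ for nonzero real $A$ and $B$ with $\deg A\le m$ and $\deg B\le m-1$. Factoring $R$ over the reals shows that it is a sum of terms of these two kinds. This proves the first assertion. If $m<K<m+1$, then $H_m'<0$, which proves the second. □

Let $1\le m<K$. The point $(\Lambda(y),\dots,\Lambda(y^{2m}))$ is interior to the convex hull of the curve $\{(y,\dots,y^{2m})\mid y>0\}$. Otherwise a separating hyperplane would give a polynomial contradicting Lemma 2.2. By Lemma 1.2 and (2.3), we have the following.

> **(A)** If $1\le m<K$, then for every large $n$ there is an admissible schedule of length $n$ and order $4m+2$ with all $a_k=0$. Finitely many of its values $y_k>0$ may be prescribed in advance.

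The first moments are
$$
\Lambda(y)=\frac{K^2-1}3,\qquad \Lambda(y^2)-\Lambda(y)^2=\frac{(K^2-1)(4K^2-1)}{45}.
$$
Since $\mu_2=y+1/3$ and $\mu_3=ay$, the only constant schedule of order 4 for $\nu<1$ is the known choice $\alpha=0$, $\beta=2\nu^2$ [11]. It does not have order 5, because the second quantity above is positive. For $\nu<1/2$, taking $\alpha=0$ and alternating the two values
$$
\beta=2\nu^2\pm2\sqrt{(1-\nu^2)(4-\nu^2)/5} \tag{2.4}
$$
is admissible and gives order 6.

**2.1.3. The Optimal Error.** The polynomial $yB^2$ prevents (2.3) from holding with $l=2m+1$. To bound $\mathcal E$ from below we must also allow $a_k>0$, and we must allow coefficients that grow with $\sigma$. The next lemma shows that a step which evades the obstruction has a definite amount of damping. Here we regard $g$ as a function of $\tau$.

LEMMA 2.3. *Let $f$ be a nonconstant even polynomial with $\tilde f>0$ on $[0,\infty)$, and fix an integer $J\ge0$. There is $\delta>0$ with the following property. Let $0<\tau_0,\dots,\tau_J\le\delta$, let $W(x)=\prod_{l=0}^J(1+\tau_l^2x^2)$, and let $a,y\ge0$. If*
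$$
\int_{\Gamma(a,y)}\frac fW\,dx<0, \tag{2.5}
$$
*then $\deg f>2$ and $-\log|g(\tau_0)|\ge\delta\tau_0^4$.*

*Proof.* Suppose that there is a sequence of counterexamples with $\delta\to0$. The leading coefficient of $f$ is positive, so $f>0$ outside some interval $[-X,X]$. By (2.5), $\Gamma(a,y)$ meets this interval. Hence $y\le(X+1)(X+a)$.

Passing to a subsequence, we may assume that $a\to a_\infty\in[0,\infty]$ and $y/(1+a)\to\lambda<\infty$. The indicator of $\Gamma(a,y)$ then converges almost everywhere to the indicator of
$$
\Gamma_\infty=\begin{cases}\Gamma(a_\infty,\lambda(1+a_\infty)),&a_\infty<\infty,\\ [-1-\lambda,\,1-\lambda],&a_\infty=\infty.\end{cases}
$$
Also $W\to1$ pointwise, and the integrands are bounded below by the integrable function $\min(f,0)$. Fatou's lemma gives
$$
\int_{\Gamma_\infty}f\,dx\le0 . \tag{2.6}
$$

If $\deg f=2$, then $f$ increases with $|x|$. Since $\Gamma_\infty$ has length 2, the integral in (2.6) is at least $\int_{-1}^1f\,dx=2\tilde f(0)>0$. This is a contradiction.

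If $\deg f>2$, the counterexamples satisfy $-\log|g(\tau_0)|<\delta\tau_0^4$. By (1.4) and the bound on $y$,
$$
|g(\tau_0)|^{-2}=1+\frac{4ay\tau_0^4}{|P|^2},\qquad |P|^2=O((1+a)^2).
$$
Hence $ay/(1+a)^2\to0$, so $a_\infty=0$ or $\lambda=0$. In either case $\Gamma_\infty=\Gamma(0,\lambda)$. The integral in (2.6) is then $2\tilde f(\lambda)>0$, again a contradiction. □

THEOREM 2.4. *Let $Pe=\infty$, assume that $1/Cr$ is not an integer, and set*
$$
r=4\lfloor1/Cr\rfloor+2 .
$$
*There is $n_0$, depending on $Cr$, such that admissible schedules of order $r$ exist for every length $n\ge n_0$. No admissible schedule has order $r+1$. For each $T>0$ there are $c_1,c_2,\sigma_0>0$, depending only on $Cr$ and $T$, such that*
$$
c_1\,n\sigma^{-r-1}\le\mathcal E(n,\sigma)\le c_2\,n\sigma^{-r-1} \tag{2.7}
$$
*whenever $\sigma\ge\sigma_0$ and $n_0\le n\le T\sigma$.*

*Proof.* Let $m=\lfloor K\rfloor$. Existence follows from (A) if $m\ge1$, and is immediate if $m=0$. The upper bound is then (1.8).

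We prove the lower bound for all $1\le n\le T\sigma$. This also excludes order $r+1$, since by (1.7) a fixed admissible schedule of that order would have error $O(\sigma^{-r-2})$. All constants below depend only on $Cr$ and $T$, and $\sigma$ is taken large.

Take $B$ from Lemma 2.2. Define $f$ by $\tilde f=yB^2+\eta$, where $\eta>0$ is so small that $\gamma=-\Lambda\tilde f>0$. Put $J=2m+1$, so that $\deg f\le2J=r$.

Let $S$ be an admissible schedule of length $n\le T\sigma$, and let $e_S$ be the first term on the right side of (1.7). With the logarithms of (2.2), set
$$
Z(\tau)=\sum_{k=1}^n\log g_k-n\log g_*,\qquad h=\frac1{8(J+1)T\sigma}.
$$
Since $|1-x\zeta|\ge1$, (2.2) gives $|Z|\le4n\tau\le1$ for $0\le\tau\le2(J+1)h$. In this range
$$
|G-g_*^n|=|e^Z-1|\ge|Z|/4 .
$$

For $0\le l\le J$, the interval $(2l+1)h\le\tau\le(2l+2)h$ corresponds to a $\theta$-interval of length comparable to $1/\sigma$, on which $\sigma\theta$ is bounded. By the definition of $e_S$, this interval contains a point $\tau_l$ with
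$$
|Z(\tau_l)|=O(e_S). \tag{2.8}
$$
Form $W$ from these points, and expand $f/W$ in partial fractions in $x^2$:
$$
\frac{f(x)}{W(x)}=\sum_{l=0}^J\frac{b_l}{1+\tau_l^2x^2},\qquad b_l=f(i/\tau_l)\prod_{j\ne l}\Big(1-\frac{\tau_j^2}{\tau_l^2}\Big)^{-1}.
$$
The $\tau_l$ are comparable to $h$ and at least $h$ apart, so $b_l=O(h^{-r})$.

The imaginary part of $\zeta/(1-x\zeta)$ is $\tau/(1+\tau^2x^2)$. Hence (2.2) and (2.8) give
$$
\sum_{k=1}^n\int_{\Gamma(a_k,y_k)}\frac fW\,dx-\frac nK\int_{-K}^K\frac fW\,dx
=-\sum_{l=0}^J\frac{b_l}{\tau_l}\,\mathrm{Im}\,Z(\tau_l)=O(h^{-r-1}e_S). \tag{2.9}
$$
As $h\to0$, $K^{-1}\int_{-K}^Kf/W\,dx$ tends to $-2\gamma$, uniformly in the choice of the $\tau_l$. We may therefore assume that it is at most $-\gamma$.

Let $n_-$ be the number of steps that satisfy (2.5). Each of them contributes at least $2\min f$ to the first sum in (2.9), and the other steps contribute nonnegative terms. Thus
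$$
\gamma n\le O(n_-)+O(h^{-r-1}e_S).
$$
If $m=0$, then $\deg f=2$, and $n_-=0$ by Lemma 2.3. If $m\ge1$, then Lemma 2.3 and the stability of every step give
$$
n_-\,\delta h^4\le-\sum_{k=1}^n\log|g_k(\tau_0)|=-\mathrm{Re}\,Z(\tau_0)=O(e_S).
$$
Since $r+1\ge7$ in this case, $n_-=O(h^{-r-1}e_S)$.

In both cases $e_S\ge c\,nh^{r+1}$ for some $c>0$. The remainder in (1.7) is negligible for large $\sigma$, and the lower bound follows. □

The condition $n\le T\sigma$ says that the pulse travels a bounded number of standard deviations. In that regime, tuning all $2n$ coefficients to the source gains at most a constant factor over schedules that do not depend on it.

Coercivity cannot be dropped from the theorem. For $Cr=2/3$, the three steps with $\alpha=0$ and $\beta=0,\,0,\,8/3$ each have $|g|=1$, and by (1.3) their product is exactly $e^{-2i\theta}$. The third step is not coercive.

**2.2. Finite Peclet Numbers.** When $\epsilon>0$, admissibility requires only $y\ge-a\epsilon$, so $y$ may be negative. This removes the barrier.

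**2.2.1. Fixed Peclet Number.** The additional freedom is greatest for large $a$.

THEOREM 2.5. *Let $Cr>0$ and $0<Pe<\infty$, and let $r\ge3$ be an integer. There are $n_0$ and $c$, depending on $Cr$, $Pe$, and $r$, such that for every $n\ge n_0$ there is an admissible schedule of length $n$ and order $r$, and $\mathcal E(n,\sigma)\le c\,n\sigma^{-r-1}$ for all $\sigma\ge1$.*

*Proof.* The set $U=\{(a,y)\mid a>0,\ y>-a\epsilon\}$ is open and convex, and its points are admissible. Let $F=(\mu_2,\dots,\mu_{r-1})$. By Lemma 1.2, (1.6), and (1.8), it suffices to show that the convex hull of $F(U)$ is all of $R^{r-2}$.

Fix $\lambda$ with $0<|\lambda|<\epsilon$, and put $y=\lambda a$ and $\zeta=\xi/a$ in (1.5). As $a\to\infty$,
$$
\sum_{j\ge0}\mu_j\frac{\xi^{j+1}}{a^{j+1}}=\frac\xi a+\frac1{a^2}\Big(\frac{\lambda\xi^3}{1-\xi}-\epsilon\xi^2\Big)+O(a^{-3}),
$$
uniformly for complex $|\xi|\le1/2$. By Cauchy's estimates,
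$$
\mu_j(a,\lambda a)=\lambda a^{j-1}+O(a^{j-2}),\qquad j\ge2 .
$$
In a nontrivial linear combination of $\mu_2,\dots,\mu_{r-1}$, the term of highest index therefore dominates. For one of the two signs of $\lambda$, the combination tends to $-\infty$. Hence $F(U)$ lies in no half-space, and its convex hull is the whole space. □

For fixed length, fixed $Cr$, and an order above the barrier of Theorem 2.4, admissible coefficients cannot remain bounded as $Pe\to\infty$. If they did, a subsequence would converge to a solution of (1.6) with $\epsilon=0$ and $a_k,y_k\ge0$. Replacing any pair $(a,y)=(0,0)$ by $(1,0)$ leaves $g$ unchanged, so this would contradict Theorem 2.4.

**2.2.2. Advective-Dominated Transport.** Order $4m+2$, on the other hand, persists for large $Pe$ with bounded coefficients and a uniform error constant. In this result the schedule as a whole is stable, but its individual steps need not be.

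THEOREM 2.6. *Let $m$ be an integer with $1\le m<1/Cr$. There are $n$, $Pe_0$, and schedules of length $n$, depending continuously on $1/Pe\in[0,1/Pe_0]$, which have coercive steps, satisfy $|G|\le1$, and have order $4m+2$. After $l$ repetitions the error for the Gaussian source is at most $c\,l\sigma^{-4m-3}$, where $c$ is independent of $Pe$, $l$, and $\sigma$.*

*Proof.* We start from a schedule given by (A) at $\epsilon=0$, with its steps numbered from zero and with prescribed values
$$
y_0>y_1>\dots>y_{2m}\ge(m+1)^2 .
$$
Regard (1.6), with $r=4m+2$, as $4m$ equations for $a_1,\dots,a_{2m}$ and $y_1,\dots,y_{2m}$. The parameters are $\eta=a_0$ and $\epsilon$. All other $a_k$ and $y_k$ are held fixed.

At $\epsilon=0$, (1.5) shows that $\mu_j(-a,y)=(-1)^j\mu_j(a,y)$. The Jacobian at the starting schedule therefore splits into two blocks. The first has entries $\partial_y\mu_{2j}(0,y_k)$ for $1\le j,k\le2m$, and $\partial_y\mu_{2j}(0,y)$ is a polynomial of exact degree $j-1$. The second has entries $\partial_a\mu_{2j+1}(0,y_k)$. By (1.4),
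$$
\partial_a\log|g|\,\Big|_{a=\epsilon=0}=-\frac{2y\tau^4}{D(y)},\qquad D(y)=(1+y\tau^2)^2+\tau^2 . \tag{2.10}
$$
Expanding in $\tau$ shows that $\partial_a\mu_{2j+1}(0,y)$ is $y$ times a polynomial of exact degree $j-1$. Since the $y_k$ are distinct and positive, both blocks are nonsingular.

The implicit function theorem now gives schedules of order $4m+2$ that depend smoothly on $(\eta,\epsilon)$ near $(0,0)$. Their steps are coercive, and the symbols of $\mathcal M\pm\mathcal A/2$ have no zeros. It remains to arrange that $|G|\le1$.

Let $A_k=\partial_\eta a_k$ at $(0,0)$, so that $A_0=1$. Differentiating the equations of odd index gives $\sum_{k=0}^{2m}A_ky_kR(y_k)=0$ for every polynomial $R$ of degree less than $2m$. This functional is therefore a multiple of the divided difference. That is, for every function $R$,
$$
\sum_{k=0}^{2m}A_ky_kR(y_k)=\kappa\,R[y_0,\dots,y_{2m}],\qquad \kappa=y_0\prod_{k=1}^{2m}(y_0-y_k)>0 . \tag{2.11}
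$$

For $\tau>0$ we have $1/D=\tau^{-1}\,\mathrm{Im}\,(1+y\tau^2-i\tau)^{-1}$, and hence
$$
\frac1{(2m)!}\,\partial_y^{2m}\frac1D=\frac{\tau^{4m}}{D^{m+1}}\cdot\frac{\sin(2m+1)\omega}{\sin\omega},\qquad \omega=\arctan\frac{\tau}{1+y\tau^2}.
$$
If $y\ge(m+1)^2$, then $0<\omega\le1/(2m+2)$, and the ratio of sines is at least one. By (2.10), (2.11), and the mean value theorem for divided differences,
$$
\partial_\eta\log|G|\,\Big|_{(0,0)}\le-2\kappa\Big(\frac{\tau^4}{D(y_0)}\Big)^{m+1}\le-c'\theta^{4m+4},\qquad |\theta|<\pi, \tag{2.12}
$$
for some $c'>0$. The variations of the $y_k$ do not contribute, because $|g|=1$ when $a=\epsilon=0$.

The function $\log|G|+nd\theta^2$ is even in $\theta$ and is $O(\theta^{4m+3})$. We may therefore write
$$
\log|G|=-nd\theta^2+\theta^{4m+4}\rho(\theta,\eta,\epsilon),
$$
with $\rho$ smooth for $|\theta|\le\pi$. We have $\rho(\theta,0,0)=0$, and (2.12) gives $\partial_\eta\rho(\theta,0,0)\le-c'$. Fix a small $\eta>0$ for which $\rho(\cdot,\eta,0)<0$ on $[-\pi,\pi]$. By continuity, $\rho<0$ for all $\epsilon$ in some interval $[0,\epsilon_0]$, and then $|G|\le1$.

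Finally, Taylor's theorem gives $G-g_*^n=O(|\theta|^{4m+3})$ uniformly for $\epsilon\in[0,\epsilon_0]$. The error bound follows by concatenation and (1.7). □

**2.3. Conclusions.** Theorems 2.1, 2.4, and 2.5 determine the highest order of an admissible schedule for every Courant number and every Peclet number.

The results have a consequence for numerical searches. The error is unchanged when the steps of a schedule are permuted. At a constant schedule, the difference gradient therefore has the same pair of components for every step. If all steps are given the same bounds, Algorithm `imfilter` of [4], started from the zero vector and run in exact arithmetic, produces only constant schedules. To find schedules such as (2.1) or (2.4), it must be given a nonconstant initial iterate.

Our analysis uses a uniform grid without boundaries and coefficients that are constant in space. It does not cover the element-by-element rule of [4] and [8]. The lower bound uses the stability of each step, and we do not know the best order for pure advection when the steps are coercive and only their product is required to be stable. We have also not estimated the shortest schedule that reaches the barrier.
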